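\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{\bf The Value of Control in Sequential Testing\\ of Two Simple Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two simple hypotheses are tested sequentially, and before each observation
the statistician chooses a control value that determines its distribution.
The average sample number under the null hypothesis is to be minimized at
given error levels. We show that the minimum equals a fractional covering
number, and deduce bounds that hold for every family of experiments and all
error levels, without asymptotics or moment conditions.

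An explicit index determines the minimum within a factor of 2. A sequential
probability ratio test with the control fixed at a maximizer of this index
needs, on average, at most twice as many observations as the best adaptive
procedure. The constant 2 is best possible. For a factor $1+\eps$, it is
always enough to use $O(\eps^{-2}\log(2/\eps))$ control values, and a number
of order $1/\eps$ may be necessary.
\end{abstract}

\section{\normalsize Introduction. Problem Set-Up.}

Consider an experiment carried out in stages in order to decide between two
simple hypotheses $H_0$ and $H_1$. Before each observation, a value $x$ of a
control variable is picked from a measurable space $\X$. Under $H_i$, the
response then has density $f_i(y|x)$ with respect to a $\sigma$-finite
measure $\mu$. We assume only that the densities are jointly measurable and
that some $x$ is {\em informative}, that is, gives different distributions
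under the two hypotheses.

Let $\mathcal F_n$ be generated by the responses $Y_1,\dots,Y_n$ and by an
auxiliary uniform variable used for randomization. A {\em procedure} $\pi$
consists of $\mathcal F_n$-measurable controls $X_{n+1}$, $n\ge0$, a stopping
time $\tau\ge0$, and an $\mathcal F_\tau$-measurable decision to accept or to
reject $H_0$. Given $\mathcal F_n$, the response $Y_{n+1}$ has density
$f_i(\cdot|X_{n+1})$ under $P_i$. We call $\pi$ {\em truncated} if $\tau$ is
bounded. As in \cite[Remark 4.5]{Novikov}, a decision may be taken without
observations; forbidding this raises the minimal average sample numbers by at
most one.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The error constraints are
\begin{equation}\label{err}
\alpha(\pi)=P_0(\tau<\infty,\mbox{ reject})\le\alpha,\qquad
\beta(\pi)=P_1(\tau<\infty,\mbox{ accept})\le\beta .
\end{equation}
For $S\subset\X$, let $N(S)$ be the infimum of the {\em average sample
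number} $E_0\tau$ over the procedures that satisfy (\ref{err}) and use only
control values from $S$.

Novikov \cite{Novikov} described the optimal procedures for this criterion by
a Bellman equation. He observed \cite[Remark 6.2]{Novikov} that the main
difficulty is the construction of the optimal control, which he saw no way to
connect with the stopping constants. Our goal is to determine how much this
control can gain over a constant one, and how many control values are needed
to obtain almost all of the gain.

For real $t$ put
\begin{align}
\kappa_x(t)&=\min\{1,e^{-t}\}-\int\min\{f_0(y|x),e^{-t}f_1(y|x)\}\,d\mu(y),
\label{kappa}\\
K(t)&=\bigl(\min\{1,e^{-t}\}-\alpha-\beta e^{-t}\bigr)^+ .\label{K}
\end{align}
The function $K$ is positive exactly on $(\log A,\log B)$, where
$A=\beta/(1-\alpha)$ and $B=(1-\beta)/\alpha$ are Wald's approximate stopping
constants. Define the {\em index} of a control value by
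\begin{equation}\label{index}
I(x)=\frac{\sup_{s}\int K(t)\kappa_x(t-s)\,dt}{\int K(t)^2\,dt}.
\end{equation}
Our main result is that, for every family of experiments and all error levels,
\begin{equation}\label{main}
\frac1{\sup_xI(x)}\le N(\X)\le\inf_xN(\{x\})\le\frac2{\sup_xI(x)} .
\end{equation}
Thus adaptive control never saves more than half of the observations needed
by a well-chosen sequential probability ratio test (SPRT). Earlier results
are asymptotic, have constants depending on the family, or concern fixed
sample sizes; see Remark \ref{earlier}.

In Section \ref{s2}, we turn the testing problem into the problem of covering
$K$ by translates of the functions $\kappa_x$.

In Section \ref{s3}, we prove (\ref{main}).

In Section \ref{s4}, we show that $O(\eps^{-2}\log(2/\eps))$ control values
suffice to come within a factor $1+\eps$ of $N(\X)$.

In Section \ref{s5}, we prove that the factor 2 is sharp and that order
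$1/\eps$ control values may be needed.

In Section \ref{s6}, we treat both average sample numbers together, and
observations of unequal cost.

\section{\normalsize Reduction to a Covering Problem}\label{s2}

We call $\kappa_x$ the {\em profile} of $x$. Up to normalization, it is the
decrease in Bayes risk due to one observation, viewed as a function of the
prior; this is the statistical information of DeGroot \cite{DeGroot}.
From (\ref{kappa}),
\begin{equation}\label{sides}
\kappa_x(t)=\begin{cases}\int(f_0-e^{-t}f_1)^+d\mu,&t\le0,\\
\int(e^{-t}f_1-f_0)^+d\mu,&t\ge0.\end{cases}
\end{equation}
So $\kappa_x$ is continuous, takes values in $[0,1]$, is non-decreasing for
$t\le0$ and non-increasing for $t\ge0$. It vanishes identically only if $x$
is not informative.

The maximum of $K$ is $\gamma=K(0)=1-\alpha-\beta$. On $(\log A,\log B)$,
$$K(t)=\min\{1-\alpha-\beta e^{-t},\ e^{-t}(1-\beta-\alpha e^t)\}.$$
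Both functions in the braces are log-concave there, so $K$ is log-concave.

A {\em cover} for $S$ is a measure $\xi$ on $S\times\R$ such that
\begin{equation}\label{cover}
\int\kappa_x(t-s)\,\xi(dx,ds)\ge K(t)\quad\mbox{for all }t.
\end{equation}
Its total mass is denoted by $|\xi|$. A {\em packing} for $S$ is a finite
measure $\nu$ on $\R$ such that
\begin{equation}\label{packing}
\int\kappa_x(t-s)\,\nu(dt)\le1\quad\mbox{for all }x\in S,\ s\in\R.
\end{equation}
By Fubini's theorem, any cover and any packing for the same $S$ satisfy
\begin{equation}\label{weak}
\int K\,d\nu\le|\xi|.
\end{equation}

Let $Z_0=1$ and $Z_n=\prod_{j\le n}f_1(Y_j|X_j)/f_0(Y_j|X_j)$. We write $r_x$
for the likelihood ratio of a single observation made with control $x$.

\begin{Lemma}\label{l1}
If a procedure with controls in $S$ satisfies (\ref{err}) and
$E_0\tau<\infty$, then there is a cover for $S$ of mass at most $E_0\tau$.
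\end{Lemma}

\begin{proof}
Fix $t$ and put $W_n=\min\{1,e^{-t}Z_n\}$. By (\ref{kappa}),
$$W_n-E_0(W_{n+1}|\mathcal F_n)=\kappa_{X_{n+1}}(t-\log Z_n),$$
where the right-hand side is understood to be zero if $Z_n=0$. Summation gives
\begin{equation}\label{tele}
E_0\sum_{j<\tau\wedge n}\kappa_{X_{j+1}}(t-\log Z_j)
=\min\{1,e^{-t}\}-E_0W_{\tau\wedge n}.
\end{equation}
Let $D_n$ be the event that $H_0$ is accepted by stage $n$. Since
$E_0(Z_\tau;D_n)\le P_1(D_n)$, we have
$E_0W_{\tau\wedge n}\le1-P_0(D_n)+\beta e^{-t}$. Also
$1-P_0(D_n)\to\alpha(\pi)\le\alpha$. Letting $n\to\infty$ in (\ref{tele}), we
find that
$$\xi(F)=\sum_{j\ge0}P_0\bigl(j<\tau,\ (X_{j+1},\log Z_j)\in F\bigr),
\qquad F\subset S\times\R,$$
is a cover. Clearly $|\xi|\le E_0\tau$.
\end{proof}

In the other direction, the curvature of the Bellman function supplies a
packing. Let $\bar N(S)$ be defined as $N(S)$, but with truncated procedures
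only.

\begin{Lemma}\label{l2}
If $S$ is finite and contains an informative value, then there is a packing
$\nu$ for $S$ with $\int K\,d\nu\ge\bar N(S)$.
\end{Lemma}

\begin{proof}
Regard $\bar N(S)$ as a function of the pair of levels in $[0,\infty)^2$. It
is non-increasing. It is convex, because procedures can be mixed, and it is
finite at positive levels, because fixed-sample tests are consistent. Hence
it has a subgradient $(-\lambda_0,-\lambda_1)$ at $(\alpha,\beta)$, with
$\lambda_i\ge0$. Put
$$L_z(\pi)=E_0\tau+\lambda_0\alpha(\pi)+z\lambda_1\beta(\pi).$$
Every truncated $\pi$ with controls in $S$ then satisfies
\begin{equation}\label{subgr}
L_1(\pi)\ge\bar N(S)+\lambda_0\alpha+\lambda_1\beta .
\end{equation}

Define $\rho_0(z)=\min\{\lambda_0,\lambda_1z\}$ and
$$\rho_{k+1}(z)=\min\Bigl\{\lambda_0,\ \lambda_1z,\
1+\min_{x\in S}E_0\rho_k(zr_x)\Bigr\}.$$
By backward induction, $\rho_k(z)$ is the minimum of $L_z$ over the
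procedures with $\tau\le k$; see \cite[Sections 4 and 6]{Novikov}. (An
observation with $f_0=0$ is followed by rejection, at no cost.) The functions
$\rho_k$ are concave, non-negative and non-decreasing in $z$. They decrease
to a function $\rho$ with the same properties, and
\begin{equation}\label{bell}
\rho(z)=\min\Bigl\{\lambda_0,\ \lambda_1z,\ 1+\min_{x\in S}E_0\rho(zr_x)\Bigr\}.
\end{equation}

The right derivative of $\rho$ is non-increasing, is at most $\lambda_1$, and
tends to zero at infinity. So it equals $\sigma((z,\infty))$ for a measure
$\sigma$ on $(0,\infty)$ of mass at most $\lambda_1$, and
$\rho(z)=\int\min\{u,z\}\sigma(du)$. Let $\nu$ be the image of
$u\,\sigma(du)$ under $u\mapsto\log u$. Then
$$\rho(z)=\int\min\{1,ze^{-t}\}\,\nu(dt),\qquad
\nu(\R)\le\lambda_0,\qquad\int e^{-t}\nu(dt)\le\lambda_1 .$$
By (\ref{kappa}) and (\ref{bell}), for $x\in S$,
$$\int\kappa_x(t-s)\,\nu(dt)=\rho(e^s)-E_0\rho(e^sr_x)\le1,$$
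so $\nu$ is a packing. Finally, by (\ref{K}) and (\ref{subgr}),
$\int K\,d\nu\ge\rho(1)-\lambda_0\alpha-\lambda_1\beta\ge\bar N(S)$.
\end{proof}

\begin{Theorem}\label{t1}
If $S$ is finite and contains an informative value, then
$$N(S)=\bar N(S)=\inf_{\xi}|\xi|=\max_{\nu}\int K\,d\nu,$$
where $\xi$ runs over the covers and $\nu$ over the packings for $S$.
\end{Theorem}

\begin{proof}
For the packing of Lemma \ref{l2}, inequality (\ref{weak}) and Lemma \ref{l1}
give $N(S)\le\bar N(S)\le\int K\,d\nu\le\inf|\xi|\le N(S)$. By (\ref{weak}),
no packing has a larger integral.
\end{proof}

The covering formula will be extended to arbitrary $\X$ in Theorem \ref{t3}.

\section{\normalsize Constant Controls}\label{s3}

The constant 2 comes from the following inequality.

\begin{Lemma}\label{l3}
Let $\kappa\ge0$ be bounded and measurable, and let $\nu$ be a finite measure
with $\int\kappa(t-s)\nu(dt)\le1$ for all $s$. Then
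$$\int K\,d\nu\cdot\int K(t)\kappa(t)\,dt\le2\int K(t)^2dt .$$
\end{Lemma}

\begin{proof}
Denote the left-hand side by $Q$; it is finite. Put $h=\sqrt K\,\kappa$,
$d\sigma=\sqrt K\,d\nu$, and
$$G(u)=\int h(u-a)\,\sigma(da),\qquad \tilde G(s)=\int h(a-s)\,\sigma(da).$$
The substitution $u=a+a'-s$ shows that
$$\int h(u-a)h(u-a')\,du=\int h(a'-s)h(a-s)\,ds .$$
Integrating in $a$ and $a'$ with respect to $\sigma$, we get
$\int G^2=\int\tilde G^2$.

By the Cauchy--Schwarz inequality,
$$\tilde G(s)^2\le\int\kappa(a-s)\,\nu(da)\cdot
\int K(a)K(a-s)\kappa(a-s)\,\nu(da).$$
The first factor is at most 1, and the integral of the second over $s$ is
$Q$. Thus $\int G^2\le Q$.

Log-concavity gives $\sqrt{K(a)K(u-a)}\le K(u/2)$. Therefore
\begin{align*}
Q&=\iint K(a)K(u-a)\kappa(u-a)\,\nu(da)\,du\le\int K(u/2)G(u)\,du\\
&\le\Bigl(2\int K^2\Bigr)^{1/2}Q^{1/2},
\end{align*}
which proves the lemma.
\end{proof}

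Applying Lemma \ref{l3} to all translates of $\kappa_x$, we obtain
\begin{equation}\label{pb}
\int K\,d\nu\le2/I(x)\quad\mbox{for every packing $\nu$ for $\{x\}$.}
\end{equation}

We also need the Wald--Wolfowitz theorem \cite{WW} at prescribed error
levels. By an {\em SPRT} with boundaries $0<a\le1\le b<\infty$ we mean a
procedure which, at every stage $n\ge0$, accepts only if $Z_n\le a$, rejects
only if $Z_n\ge b$, and continues only if $a\le Z_n\le b$. It may randomize
on the boundaries. The next lemma is classical in substance (see
\cite{WW,BW,Lorden}); we include a proof to cover all levels and all
distributions.

\begin{Lemma}\label{l4}
Let the control be fixed at an informative value $x$. There is an SPRT with
error probabilities exactly $\alpha$ and $\beta$ that minimizes both
$E_0\tau$ and $E_1\tau$ subject to (\ref{err}).
\end{Lemma}

\begin{proof}
A procedure is described by the conditional probabilities $u_n,v_n$ of
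accepting and of rejecting at stage $n$, given $Y_1,\dots,Y_n$. These are
arbitrary non-negative functions with $\sum_{j\le n}(u_j+v_j)\le1$ for all
$n$. They range over weakly compact sets in the $L^2$ spaces of the powers of
the measure $\frac12(f_0+f_1)\mu$. By Fatou's lemma, the quantities
$$\sum_nE_0v_n,\qquad\sum_nE_1u_n,\qquad
E_i\tau=\sum_n\Bigl(1-\sum_{j\le n}E_i(u_j+v_j)\Bigr)$$
are lower semicontinuous under weak convergence for each $n$. A diagonal
argument gives a procedure $\pi^*$ minimizing $E_0\tau+E_1\tau$ subject to
(\ref{err}).

Since $\alpha+\beta<1$, it takes an observation with positive probability.
Both constraints are equalities, for otherwise mixing $\pi^*$ with an
immediate decision would improve it. By the subgradient argument of Lemma
\ref{l2}, $\pi^*$ minimizes $E_0\tau+E_1\tau$ plus a non-negative linear
combination of the error probabilities. Both coefficients are positive, or
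the minimum would be zero. So $\pi^*$ is a Bayes procedure with positive
costs and losses, and hence an SPRT \cite{WW}. Let $a,b$ be its boundaries.

For arbitrary $\lambda=(\lambda_0,\lambda_1)\in[0,\infty)^2$, define $\rho$
as in Lemma \ref{l2} with $S=\{x\}$, and put $h_\lambda(z)=1+E_0\rho(zr_x)$.
This is the infimum of $L_z$ over truncated procedures with $\tau\ge1$. It is
Lipschitz in $\lambda$, and fixed-sample tests show that it is $o(|\lambda|)$
as $|\lambda|\to\infty$. The map
$\lambda\mapsto(h_\lambda(b),h_\lambda(a)/a)$ therefore takes a large square
into itself and has a fixed point. Fix this $\lambda$.

The function $h_\lambda(z)$ is non-decreasing and $h_\lambda(z)/z$ is
non-increasing. So the minimum in (\ref{bell}) equals $\lambda_1z$ for
$z\le a$, $h_\lambda(z)$ for $a\le z\le b$, and $\lambda_0$ for $z\ge b$.
Consequently, for $\pi^*$ the process $\tau\wedge n+\rho(Z_{\tau\wedge n})$
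is a $P_0$-martingale, and $L_1(\pi^*)=\rho(1)\le L_1(\pi)$ for every
truncated $\pi$. As the errors of $\pi^*$ equal $\alpha$ and $\beta$, this
gives $E_0\tau\le\bar N(\{x\})=N(\{x\})$. Interchanging the hypotheses gives
the assertion about $E_1\tau$.
\end{proof}

\begin{Theorem}\label{t2}
Every procedure satisfying (\ref{err}) has $E_0\tau\ge1/\sup_xI(x)$. For
every informative $x$, there is an SPRT with constant control $x$ and error
probabilities $\alpha,\beta$ such that $E_0\tau=N(\{x\})\le2/I(x)$.

In particular, (\ref{main}) holds. If $x$ maximizes $I$, this SPRT has
$E_0\tau\le2N(\X)$.
\end{Theorem}

\begin{proof}
Multiplying (\ref{cover}) by $K(t)$ and integrating in $t$, we see that every
cover satisfies
\begin{equation}\label{cb}
|\xi|\,\sup_xI(x)\ge1 .
\end{equation}
The first assertion now follows from Lemma \ref{l1}. The second follows from
Theorem \ref{t1} with $S=\{x\}$, inequality (\ref{pb}) and Lemma \ref{l4}.
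\end{proof}

With larger constants, the index can be replaced by a truncated
Kullback--Leibler information. Put $D_\beta(x)=E_0\ell_\beta(r_x)$, where
$\ell_\beta(r)=\log(1/r)$ for $r\ge\beta$ and
$\ell_\beta(r)=\log(1/\beta)+1-r/\beta$ for $r<\beta$.

\begin{Corollary}\label{c1}
If $\alpha,\beta\le1/4$, then
$$\frac{\log(1/\beta)}{5\sup_xD_\beta(x)}\le N(\X)\le
\frac{3\log(1/\beta)}{\sup_xD_\beta(x)} .$$
\end{Corollary}

\begin{proof}
Let $T=\log(1/\beta)$. Integration of (\ref{kappa}) gives
$D_\beta(x)=\int_{-T}^\infty\kappa_x$. Since $\kappa_x$ is non-decreasing on
the negative half-line, its integral over any interval of length $T$ is at
most $D_\beta(x)$. Integrating (\ref{cover}) over $[-T,0]$ and using Lemma
\ref{l1}, we get
$$N(\X)\sup_xD_\beta(x)\ge\int_{-T}^0K
\ge T\int_0^1(3/4-4^{-u})^+du>T/5 .$$
Conversely, use a constant informative $x$, and stop only to accept, when
$Z_n\le\beta$ for the first time. This procedure satisfies (\ref{err}).
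Integration of (\ref{tele}) over $t\ge-2T$ gives
$D_\beta(x)E_0\tau\le2T+1\le3T$.
\end{proof}

\begin{Remark}\label{earlier}
For a fixed family and vanishing errors, a control of maximal
Kullback--Leibler information is asymptotically optimal, as shown by Chernoff
\cite{Chernoff}. Refinements and comparisons with simpler designs are given
in \cite{Keener,LL,NJ,Li}. Their remainder terms depend on the family, so
they give no uniform ratio at given levels. Indeed, Chernoff's choice can be
arbitrarily bad. A Bernoulli experiment with success probabilities $p$ and
$p\,e^{-1/p^2}$ has information about $1/p$ for small $p$, yet (\ref{cover})
at $t=0$ shows that it needs at least $\gamma/p$ observations on average.

The closest uniform results concern a {\em fixed} sample size. Pensia, Jog
and Loh \cite{PJL} determined it up to absolute constants. Kazemi, Pensia and
Jog \cite{KPJ} proved that an adaptive choice of channels improves it by at
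most a factor 4 and one observation, when the Bayes error is at most $1/16$
of the smaller prior probability. These results are governed by Hellinger
divergences, which do not determine $E_0\tau$ up to constants.
\end{Remark}

\begin{Remark}
Coverings of one function by translates of another, and their duals, were
studied by Artstein-Avidan and Slomka \cite{AS}. Their Theorem 1.6 gives
bounds of the form (\ref{pb}), (\ref{cb}) when both functions are
log-concave; profiles need not be log-concave. The related sharp bound for
fractional coverings of a convex body, without symmetry, is due to Gorodzha
\cite{Gorodzha}. The identity $\int G^2=\int\tilde G^2$ is the familiar
equality of the additive energies of a sum and a difference \cite{TV}. The
analogue of our estimate for a random walk with positive steps is Erickson's
bound on the renewal function \cite{Erickson}, whose method also underlies
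Corollary \ref{c1}.
\end{Remark}

\section{\normalsize Procedures with Few Control Values}\label{s4}

We now show that the factor 2 can be lowered to $1+\eps$ with a number of
control values that depends on $\eps$ alone.

\begin{Theorem}\label{t3}
For any control space, $N(\X)$ is the infimum of the masses of the covers for
$\X$. Moreover, there is an absolute constant $C$ with the following
property. For every family of experiments, all error levels and every
$0<\eps\le1$, some $S\subset\X$ satisfies
$$|S|\le C\eps^{-2}\log(2/\eps),\qquad N(S)\le(1+\eps)N(\X).$$
\end{Theorem}

\begin{proof}
Let $\xi$ be a cover of finite mass $M$. We shall find $S$ of the stated size
with $N(S)\le(1+\eps)M$. Both assertions then follow from Lemma \ref{l1},
after a change of $C$.

The plan is to smooth the profiles until their heights are bounded, and then
to reduce the cover by Carath\'eodory's theorem. Two additional control
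values compensate for the errors made in these operations. Put
$H=6\gamma/(\eps M)$, and choose $\eta\in(0,1)$ with
$$8\eta\log_2(2e/\eta)\le\eps/2,\qquad 1/\eta=O(\eps^{-1}\log(2/\eps)).$$

{\em Step 1: small uniform errors.} By (\ref{cb}), there is $x_0$ with
$I(x_0)\ge1/(2M)$. Let $\nu$ be a packing for $\{x_0\}$. Its translates are
packings too. By (\ref{pb}), every translate of the interval
$J=\{K\ge\gamma/2\}$ has $\nu$-measure at most $8M/\gamma$. Since $K$ is
log-concave and $K(0)=\gamma$, the set $\{K\ge2^{-j}\gamma\}$ lies in the
dilate $jJ$ for each integer $j\ge1$. Hence
$\nu\{K>u\gamma\}\le(8M/\gamma)\log_2(2/u)$ for $0<u<1$, and
\begin{equation}\label{e1}
\int\min\{K,\eta\gamma\}\,d\nu\le8M\int_0^\eta\log_2(2/u)\,du\le\eps M/2 .
\end{equation}

{\em Step 2: smoothing.} For a function $F$ and $\delta\ge0$, write
$F^\delta(t)=\int_0^1F(t-\delta u)\,du$. Call $\delta$ {\em narrow} if
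$\kappa_x^\delta(t)>H$ for some $x$ and $t$.

Suppose that $\delta>0$ and $\delta/2$ is narrow. Then there are $x_1$ and an
interval $J_1$ of length $\delta/2$ with $\int_{J_1}\kappa_{x_1}>H\delta/2$.
Let $\nu$ be a packing for $\{x_1\}$, and let $J_2$ be any interval of length
$\delta$. Integrating (\ref{packing}) over $s\in J_2-J_1$, an interval of
length $3\delta/2$, we get
\begin{equation}\label{short}
\nu(J_2)\le3/H .
\end{equation}
Each level set $\{K>v\}$ is an interval. The part of it outside its translate
by $\delta u$, $0\le u\le1$, is an interval of length at most $\delta$.
Applying (\ref{short}) and integrating over $v\in(0,\gamma)$ and $u$, we obtain
\begin{equation}\label{e2}
\int(K-K^\delta)^+d\nu\le3\gamma/H=\eps M/2 .
\end{equation}

We now choose $\delta$. If $0$ is not narrow, take $\delta=0$ and $x_1=x_0$;
then (\ref{e2}) is trivial. Otherwise, by continuity of the profiles, some
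$\delta_0>0$ is narrow. If all the numbers $2^j\delta_0$, $j\ge0$, are
narrow, use (\ref{short}) with $\delta\ge\log(B/A)$. It gives
$\int K\,d\nu\le3\gamma/H\le M$, and $S=\{x_1\}$ suffices by Theorem
\ref{t1}. In the remaining case, let $\delta$ be the first of these numbers
that is not narrow.

Thus we may assume that $\kappa_x^\delta\le H$ for all $x$, and that
(\ref{e2}) holds for every packing for $\{x_1\}$.

{\em Step 3: reduction of the cover.} The functions
$\varphi_{x,s}(t)=\kappa_x^\delta(t-s)$ are continuous and unimodal. Indeed,
for $\delta>0$ the derivative $(\kappa_x(t)-\kappa_x(t-\delta))/\delta$ of
$\kappa_x^\delta$ is non-negative for $t\le0$, non-increasing on
$[0,\delta]$, and non-positive for $t\ge\delta$. So each $\varphi_{x,s}$ has
total variation at most $2H$. By (\ref{cover}),
$\int\varphi_{x,s}(t)\,d\xi\ge K^\delta(t)$.

Let $V(t)$ be the $\xi$-integral of the variation of $\varphi_{x,s}$ on
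$(-\infty,t]$. This function is continuous, non-decreasing and at most $2HM$.
Divide $[\log A,\log B]$ into
$$n=\lceil2HM/(\eta\gamma)\rceil=\lceil12/(\eps\eta)\rceil$$
closed intervals $\Delta_1,\dots,\Delta_n$, on each of which $V$ grows by at
most $\eta\gamma$. Put $v_j(x,s)=\min_{\Delta_j}\varphi_{x,s}$. Then
$$\int v_j\,d\xi\ge K^\delta(t)-\eta\gamma\qquad(t\in\Delta_j).$$

The mean of a bounded random vector in $\R^n$ lies in the convex hull of its
range. By Carath\'eodory's theorem, there is a measure $\xi'$ of mass $M$,
concentrated on at most $n+1$ points, with $\int v_j\,d\xi'=\int v_j\,d\xi$
for all $j$. The function $\Phi(t)=\int\varphi_{x,s}(t)\,d\xi'$ is
non-negative, and $\Phi\ge K^\delta-\eta\gamma$ wherever $K>0$. It follows
that
\begin{equation}\label{e3}
K\le\Phi+(K-K^\delta)^++\min\{K,\eta\gamma\}\quad\mbox{on }\R .
\end{equation}

{\em Step 4: conclusion.} Let $S$ consist of $x_0$, $x_1$ and the control
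values used by $\xi'$. Then $|S|\le n+3=O(\eps^{-2}\log(2/\eps))$. If $\nu$
is a packing for $S$, then $\int\Phi\,d\nu\le M$, because $\varphi_{x,s}$ is
an average of translates of $\kappa_x$. By (\ref{e1}), (\ref{e2}) and
(\ref{e3}), $\int K\,d\nu\le(1+\eps)M$. Theorem \ref{t1} gives
$N(S)\le(1+\eps)M$.
\end{proof}

\section{\normalsize Sharpness of the Bounds}\label{s5}

Both of our examples come from a controlled walk on the integers. Let $\X$ be
finite and let $R$ be a positive integer. Let numbers $p_{x,r}\ge0$,
$1\le r\le R$, satisfy $0<\sum_rp_{x,r}\le1/2$. At each trial a walker
chooses $x$, advances by $r$ with probability $p_{x,r}$, and otherwise stays
in place. Let $U_S(j)$ be the least expected number of trials needed to
advance by at least $j$ with controls in $S$; it is zero for $j\le0$. This is
a finite-state control problem, so a stationary non-randomized policy is
optimal.

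\begin{Lemma}\label{l5}
For $k\ge2$, consider the testing problem with responses in
$\{0,1,\dots,R\}$ and
$$f_0(r|x)=p_{x,r},\qquad f_1(r|x)=p_{x,r}e^{1-kr}\qquad(r\ge1),$$
the remaining probability being given to $0$. Let $\alpha=e^{-\sqrt k}$ and
$\beta=e^{-k(R-1)-\sqrt k}$. Then $N(S)\to U_S(R)$ as $k\to\infty$, for every
non-empty $S\subset\X$.
\end{Lemma}

\begin{proof}
Put $w_x(j)=\sum_{r>j}p_{x,r}$ for $j\ge0$ and $w_x(j)=0$ for $j<0$. By
(\ref{sides}), $\kappa_x(t)=\sum_rp_{x,r}(1-e^{1-kr-t})^+$ for $t\le0$. Also
$\kappa_x(t)=0$ for $t\ge\log2$, since $r_x\le2$. With $k'=k-\sqrt k$, it
follows that, for all $t$,
\begin{equation}\label{sand}
(1-e^{1-\sqrt k})\,w_x(\lfloor-t/k'\rfloor)\le\kappa_x(t)
\le w_x(\lfloor(1-t)/k\rfloor).
\end{equation}

Let $m_{x,i}$ be the expected number of trials made at position $i$ with
control $x$ by an optimal walker going from $0$ to $R$. Each edge $(j,j+1)$,
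$0\le j<R$, is crossed exactly once, so $\sum_{x,i}m_{x,i}w_x(j-i)=1$. We
have $K\le1$, and for large $k$ the function $K$ vanishes outside
$(\sqrt k-k'R,\sqrt k\,]$. By (\ref{sand}), the masses
$m_{x,i}/(1-e^{1-\sqrt k})$ at the points $(x,\sqrt k-k'i)$ form a cover.
Theorem \ref{t1} gives $\limsup N(S)\le U_S(R)$.

Next, let $\nu$ have mass $\nu_j=U_S(R-j)-U_S(R-j-1)\ge0$ at $-kj$, for
$0\le j<R$. For $x\in S$ and any integer $i$, the walker's Bellman inequality
gives
$$\sum_j\nu_jw_x(j-i)\le\sum_rp_{x,r}\bigl(U_S(R-i)-U_S(R-i-r)\bigr)\le1 .$$
By (\ref{sand}), $\nu$ is a packing. Its mass is $U_S(R)$, and
$K\ge1-2e^{-\sqrt k}$ at its atoms. Hence $\liminf N(S)\ge U_S(R)$.
\end{proof}

\begin{Theorem}\label{t4}
{\rm(a)} For every $c<2$, there are error levels and a family of two
Bernoulli experiments such that $\min_xN(\{x\})>cN(\X)$.

{\rm(b)} For every $m\ge1$, there are error levels and a finite family of
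experiments such that $N(S)\ge(1+\frac1{32m})N(\X)$ whenever $1\le|S|\le m$.
\end{Theorem}

\begin{proof}
By Lemma \ref{l5}, it suffices to prove the corresponding strict inequalities
for a walker.

(a) Take $R\ge2$, $p_{1,R-1}=1/R$, $p_{2,1}=1/2$, and all other $p_{x,r}$
equal to zero. Then $U_{\{1\}}(R)=U_{\{2\}}(R)=2R$, whereas
$U_{\{1,2\}}(R)\le R+2$. Now take $R$ large.

(b) Let $n=2m+2$, $R=4n$ and $\X=\{0\}\cup\{n+1,\dots,2n\}$. For $n<x\le2n$,
put $p_{x,x}=1/x$ and $p_{0,R-x}=1/(2n^2)$. All other $p_{x,r}$ are zero.

A stationary policy repeats a control until the walker advances. So we may
regard control $x>0$ as buying a {\em short move} of length $x$ at price $x$.
Control $0$ buys, at price $2n$, a {\em long move} of length $R-\zeta$, where
$\zeta$ is uniform on $\{n+1,\dots,2n\}$. A long move followed by the
matching short one gives
$$U_\X(R)\le2n+E\zeta\le4n-1/2 .$$

Now let $|S|\le m$, and consider a stationary non-randomized policy using
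$S$. If it makes no long move, it pays at least $4n$. Otherwise, let $i$ be
the distance covered before its first long move.

If $i>0$, then $i>n$. A further move, of price greater than $n$, is needed
when $\zeta>i$. The expected total price is then at least
$i+2n+(2n-i)^+\ge4n$.

If $i=0$, the remaining distance $\zeta$ costs at least $\zeta$. It costs at
least $\zeta+1$ when $\zeta\notin S\cup\{2n\}$, because a long move or two
short moves cost at least $2n$. This event has probability at least
$(n-1-m)/n=1/2$.

In all cases $U_S(R)\ge2n+E\zeta+1/2$. Hence
$U_S(R)/U_\X(R)>1+1/(8n)\ge1+1/(32m)$.
\end{proof}

\begin{Remark}
By Theorems \ref{t2} and \ref{t4}(a), the worst-case price of a constant
control is exactly 2. No other rule for choosing that control has a better
guarantee than the index (\ref{index}). For the factor $1+\eps$, the exact
order of the number of control values, between $\eps^{-1}$ and
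$\eps^{-2}\log(2/\eps)$, remains open.
\end{Remark}

\section{\normalsize Application to Other Criteria}\label{s6}

Novikov \cite[Remark 6.3]{Novikov} also considers weighted sums of $E_0\tau$
and $E_1\tau$. A single non-adaptive design serves all such sums at once. Let
$I'(x)$ be the index (\ref{index}) computed after interchanging $f_0$ with
$f_1$ and $\alpha$ with $\beta$.

\begin{Corollary}
Let $x_0$ and $x_1$ be informative, and choose between them by a fair coin at
each stage. There is an SPRT for this design, with error probabilities
$\alpha$ and $\beta$, such that $E_0\tau\le4/I(x_0)$ and
$E_1\tau\le4/I'(x_1)$. If $x_0$ maximizes $I$ and $x_1$ maximizes $I'$, each
of its average sample numbers is at most 4 times that of any procedure
satisfying (\ref{err}).
\end{Corollary}

\begin{proof}
Regard the coin and the response as a single observation. Its profile is
$(\kappa_{x_0}+\kappa_{x_1})/2$, so its index is at least $I(x_0)/2$.
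Likewise, its interchanged index is at least $I'(x_1)/2$. The SPRT of Lemma
\ref{l4} is optimal for this experiment under both hypotheses. It remains to
apply Theorem \ref{t2} under each of them.
\end{proof}

Finally, let an observation with control $x$ have a measurable cost
$c(x)\in(0,\infty)$. Replace $E_0\tau$ by $E_0\sum_{n\le\tau}c(X_n)$, and
require that $P_0(\tau<\infty)=1$.

\begin{Corollary}\label{c3}
Theorems \ref{t1}, \ref{t2} and \ref{t3} hold for the expected cost, with
$\kappa_x/c(x)$ in place of $\kappa_x$.
\end{Corollary}

\begin{proof}
In Lemma \ref{l1}, multiply the measure $\xi$ by $c(x)$. In the recursion of
Lemma \ref{l2}, the cost of continuing becomes
$\min_x\{c(x)+E_0\rho_k(zr_x)\}$, so the resulting $\nu$ is a packing for the
rescaled profiles. For a constant control the total cost is $c(x)\tau$, so
Lemma \ref{l4} still applies. The remaining arguments use only that each
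profile is non-negative, bounded, continuous and unimodal.
\end{proof}

For example, let $x$ be the size of the next group of independent
observations, with an arbitrary cost per group. By Corollary \ref{c3}, an
adaptive choice of group sizes saves at most half of the expected cost under
$H_0$, compared with the best choice of equal groups. Taking $x$ to be a
quantizer or a locally private channel gives the sequential counterpart of
the theorem of \cite{KPJ} quoted in Remark \ref{earlier}.

\end{document}
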